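\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\cx{\le_{\rm cx}}
\def\scx{<_{\rm cx}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\bf\Large Overdispersion, zero-inflation and the convex order of sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex domination implies overdispersion, but the converse fails. We determine what must be added to obtain a converse for aggregated data. Let $X$ and $Y$ be random vectors with the same mean and finite second moments, $Y$ being nondegenerate. We prove that the sum of $n$ independent copies of $Y$ dominates that of $X$ in a strict form of the convex order, for some $n$, if and only if three conditions hold: the covariance matrices are strictly ordered; so are the moment generating functions, also on the boundary faces; and some pair of sums satisfies a tail condition on expected sample maxima. When $X$ and $Y$ themselves satisfy the tail condition, the domination holds for all large $n$. No boundedness, smoothness or exponential moments are assumed. For distinct count distributions with equal means and finite moments of all orders, we also show that convex domination after adding a common independent count is equivalent to overdispersion together with zero-inflation at every level of thinning.
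\end{abstract}

\section{Introduction}

Count data usually depart from the Poisson model in two visible ways: the variance exceeds the mean, and there are too many zeros. These departures are known as \emph{overdispersion} and \emph{zero-inflation}, and each has its own index (see Puig and Valero (2006)).

Ba\'illo, Berrendero and C\'arcamo (2008) proposed to read both as symptoms of one phenomenon, namely that the true distribution dominates the model in the \emph{convex order}. They verified this domination among the zero-inflated binomial, Poisson and negative binomial models, and derived tests based on expected sample extremes. It also holds for every Poisson mixture (Shaked (1980)).

Their proposal leaves a basic question open: when do the symptoms imply the domination? Convex domination is an inequality for every convex function, so it says much more than a comparison of variances. For vectors it does not even follow from the domination of all one-dimensional projections (see Gu\'eant (2026)). However, counts are commonly added up over periods, sites or individuals, and it is natural to ask the question for such totals.

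Sums of many independent copies have been compared in other orders. For the usual stochastic order, Aubrun and Nechita (2009) gave nearly matching necessary and sufficient conditions in terms of moment generating functions, and Fritz (2020) extended them to vectors by algebraic methods. Mu \emph{et al.} (2021) obtained the corresponding result for the Blackwell order. All three works rely on boundedness assumptions. The effect of adding independent noise to real variables, for first and second order dominance, was studied by Pomatto \emph{et al.} (2020) and Mu \emph{et al.} (2024). For the convex order itself, van Handel (2025) showed that a Gaussian bound on the moment generating function implies domination by a universal multiple of the Gaussian vector; see also Song and Talagrand (2026).

In this work we characterize strict convex domination of sums, for arbitrary laws on $\R^d$ with finite second moments and a nondegenerate dominating law. As far as we know, the result is new even for $d=1$. It shows that, once the tails are controlled, quadratic and exponential functions are the only convex functions that need to be checked. Three features separate this problem from the earlier ones on sums. The means are equal, so the comparison is of second order. The laws may be unbounded or heavy-tailed. Finally, both may charge the same boundary, as count distributions do at zero, and this is where zero-inflation enters.

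Section 2 contains the definitions and the necessary conditions. The main theorem and its form for counts are in Section 3. In Section 4 we replace aggregation by the addition of a background count. Section 5 gives examples, and the appendix contains the proofs.

\section{The convex order and its symptoms}

In this section and the next, $X$ and $Y$ are random vectors in $\R^d$ with finite second moments, common mean $\theta$ and covariance matrices $\Sigma_X$ and $\Sigma_Y$. We assume that $\Sigma_Y$ is nonsingular. We write $X_1,X_2,\dots$ for independent copies of $X$ and $X^{(n)}=X_1+\dots+X_n$.

Recall that $X\cx Y$ means $\E\phi(X)\le\E\phi(Y)$ for all convex $\phi:\R^d\to\R$. By subtracting an affine function, it is enough to consider $\phi\ge0$ with $\phi(\theta)=0$. We call the domination \emph{strict}, and write $X\scx Y$, if there is $c\in(0,1)$ such that
\begin{equation}\label{strict}
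\E\phi(X)\le(1-c)\,\E\phi(Y)\quad\text{for all convex $\phi\ge0$ with $\phi(\theta)=0$.}
\end{equation}
Equivalently, $Y$ still dominates $X$ after being replaced by its mean with probability $c$.

We also need to describe the boundary of a distribution. A \emph{flag} of a finite measure $b$ is a chain of affine subspaces $\R^d=L_0\supset\dots\supset L_r$, $r\ge0$, with $L_i=\{x\in L_{i-1}:\ell_i(x)=0\}$. Here $\ell_i$ is a nonconstant affine function on $L_{i-1}$ satisfying $\ell_i\le0$ $b$-almost everywhere on $L_{i-1}$. The last member of a flag is called a \emph{face}. Thus $\R^d$ is always a face, and it is the only one with positive mass if $b$ has a density. For a Poisson variable, the other such face is $\{0\}$.

Consider the following two conditions.
\begin{enumerate}
\item[(V)] $\Sigma_Y-\Sigma_X$ is positive definite.
\item[(E)] For every face $L$ of $Y$ and every $t\in\R^d$ with $(L,t)\ne(\R^d,0)$,
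\[
\E\big(e^{t\cdot X};\,X\in L\big)<\E\big(e^{t\cdot Y};\,Y\in L\big)
\]
whenever the right-hand side is positive and finite.
\end{enumerate}

\begin{proposition}\label{nec}
\begin{enumerate}
\item[\rm(a)] If $X^{(n)}\scx Y^{(n)}$ for some $n$, then {\rm(V)} and {\rm(E)} hold.
\item[\rm(b)] If $X^{(n)}\cx Y^{(n)}$ for some $n$ and $\Sigma_Y-\Sigma_X$ is nonsingular, then {\rm(V)} holds, and so does {\rm(E)}, except that equality is possible when $L\ne\R^d$.
\end{enumerate}
\end{proposition}

\section{Convex domination of aggregated data}

\subsection{A general criterion}

Exponential functions cannot compare heavy tails, so a third condition is needed. It can be written in terms of expected sample maxima.
\begin{enumerate}
\item[(T)] There are $k\ge1$ and $\rho<1$ such that, for all convex $\phi\ge0$,
\[
\frac1k\,\E\max_{i\le k}\phi(X_i)\le\rho\,\E\phi(Y).
\]
\end{enumerate}
For each $\phi$ with $\E\phi(X)<\infty$, the left-hand side tends to $0$ as $k\to\infty$. Hence (T) is a uniformity requirement, and it only concerns rare values of $X$.

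\begin{proposition}\label{tail}
Condition {\rm(T)} holds in each of the following cases.
\begin{enumerate}
\item[\rm(a)] $X\scx Y$.
\item[\rm(b)] There are $\rho<1$ and a polytope $P$ such that $\Pr(X\in B)\le\rho\Pr(Y\in B)$ for all Borel sets $B$ disjoint from $P$, and each vertex of $P$ is an atom of $Y$ or an interior point of the convex hull of its support.
\end{enumerate}
\end{proposition}

Part (b) covers every $X$ with compact support in the interior of that convex hull. It also covers any two densities, that of $Y$ being positive, whose ratio has upper limit less than $1$ at infinity. Our main result is the following.

\begin{theorem}\label{main}
Let $X$ and $Y$ have finite second moments and the same mean, and let $\Sigma_Y$ be nonsingular.
\begin{enumerate}
\item[\rm(a)] If {\rm(V)}, {\rm(E)} and {\rm(T)} hold, then $X^{(n)}\scx Y^{(n)}$ for all large $n$.
\item[\rm(b)] We have $X^{(n)}\scx Y^{(n)}$ for some $n$ if and only if {\rm(V)} and {\rm(E)} hold and the pair $(X^{(m)},Y^{(m)})$ satisfies {\rm(T)} for some $m$.
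\end{enumerate}
\end{theorem}

The two sums have the same number of terms and neither is rescaled. By Strassen (1965), the conclusion of (a) provides a coupling with $\E(Y^{(n)}\mid X^{(n)})=X^{(n)}$. The proof gives no bound on the required $n$.

The theorem also settles the ordinary convex order, apart from ties. Suppose that (T) holds, that $\Sigma_Y-\Sigma_X$ is nonsingular, and that equality never occurs in (E) for $L\ne\R^d$. The last assumption is automatic if $Y$ has a density. By Proposition \ref{nec}(b), $X^{(n)}\cx Y^{(n)}$ then holds either for no $n$ or for all large $n$, and the second case occurs exactly under (V) and (E). We do not treat the tied cases.

One consequence is that, after aggregation, one-dimensional comparisons are enough.

\begin{corollary}\label{proj}
Assume {\rm(T)}, and suppose that $\Pr(X\in L)=0$ for every face $L\neq\R^d$ of $Y$. If, for every $t\ne0$, the variables $t\cdot X$ and $t\cdot Y$ have different laws and $t\cdot X\cx t\cdot Y$, then $X^{(n)}\scx Y^{(n)}$ for all large $n$.
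\end{corollary}

\subsection{The criterion for counts}

A \emph{count vector} takes values in $\N^d$, where $\N=\{0,1,\dots\}$. Its generating function is $G_X(z)=\E z^X$, where $z^x=\prod_iz_i^{x_i}$ and $0^0=1$. We write $\one=(1,\dots,1)$.

\begin{corollary}\label{counts}
Let $X$ and $Y$ be count vectors with finite second moments and the same mean. Suppose that $\Pr(Y=x)>0$ for all $x\in\N^d$ and that
\begin{equation}\label{ratio}
\limsup_{|x|\to\infty}\frac{\Pr(X=x)}{\Pr(Y=x)}<1.
\end{equation}
The following are equivalent:
\begin{enumerate}
\item[\rm(a)] $X^{(n)}\scx Y^{(n)}$ for some $n$.
\item[\rm(b)] $X^{(n)}\scx Y^{(n)}$ for all large $n$.
\item[\rm(c)] {\rm(V)} holds, and $G_X(z)<G_Y(z)$ for all $z\in[0,\infty)^d\setminus\{\one\}$ with $G_Y(z)<\infty$.
\end{enumerate}
\end{corollary}

When $d=1$ and $X$ is Poisson, (c) says that the single function
\[
I(z)=\frac{\log G_Y(z)-\theta(z-1)}{\theta(z-1)^2},\quad z\ne1,\qquad I(1)=\frac12\Big(\frac{\Var Y}{\theta}-1\Big),
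\]
is positive, possibly infinite, on $[0,\infty)$. Its value at $1$ is a form of Fisher's dispersion index, and $I(0)=1+\theta^{-1}\log\Pr(Y=0)$ is the zero-inflation index. The two classical indices are therefore two points of one curve. Under the assumptions of the corollary, this curve decides whether the totals are eventually strictly ordered.

If $I>0$, Proposition 1 of Ba\'illo \emph{et al.} (2008) applies to $Y^{(n)}$ for large $n$. The population versions of all their discrepancies $\Lambda_{k:k}$ and $\Lambda_{1:k}$, $k\ge2$, are then positive, beyond a level of aggregation that does not depend on $k$.

\section{Extension to counts with a background}

Instead of adding copies of the same count, we may add an independent background count $Z$ to both models. For $z\in[0,1]^d$, $G_X(z)$ is the probability of recording no events when each event of type $i$ is missed, independently, with probability $z_i$. Thus $G_X(z)<G_Y(z)$ means that $Y$ is zero-inflated relative to $X$ after this thinning. Only these values of $z$ matter now, and the tails need not be ordered.

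\begin{theorem}\label{back}
Let $X$ and $Y$ be count vectors with the same mean and finite moments of all orders.
\begin{enumerate}
\item[\rm(a)] If {\rm(V)} holds and $G_X<G_Y$ on $[0,1]^d\setminus\{\one\}$, there is a count vector $Z$ with finite second moments, independent of $X$ and $Y$, such that $X+Z\cx Y+Z$.
\item[\rm(b)] If $d=1$ and the two laws differ, such a $Z$ exists if and only if $\Var X<\Var Y$ and $G_X<G_Y$ on $(0,1)$.
\end{enumerate}
\end{theorem}

For $d=1$ and real-valued noise, Pomatto \emph{et al.} (2020) proved that the variance inequality alone suffices. Part (b) shows that zero-inflation under thinning is exactly what must be added when the noise is itself a count.

\section{Examples}

\emph{Aggregation may be needed.} Let $X$ and $Y$ have probabilities $(1,4,6,4,1)/16$ and $(2,1,10,1,2)/16$ on $\{0,\dots,4\}$. Since $\E|X-2|>\E|Y-2|$, the relation $X\cx Y$ fails. However, $G_Y-G_X=(z-1)^2(z^2-z+1)/16$, and $Y$ has more mass at both endpoints. Hence (V), (E) and (T) hold, and the sums are eventually ordered.

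\emph{The two classical indices are not enough.} Let $X$ be Poisson and define $Y$ by $G_Y=G_X+\varepsilon(z-1)^2(2z-1)^2$, with $\varepsilon>0$ small. Then $Y$ has the same mean as $X$, a larger variance and more zeros. But $G_X(1/2)=G_Y(1/2)$, so neither aggregation nor a background count produces convex domination.

\emph{The tail condition cannot be omitted.} Let $Y$ and $W$ be counts with mean $1$ and finite variance. Suppose that $\E Y^3<\infty=\E W^3$ and that $G_Y(z)=\infty$ for $z>1$. Let $X$ equal $W$ with probability $\varepsilon$ and $1$ otherwise. For any count $U$ with mean $1$ and $z\in[0,1)$,
\[
\frac{G_U(z)-z}{(1-z)^2}=\sum_{j\ge0}\E(U-j-1)_+\,z^j\in\big[\Pr(U=0),\ \tfrac12\Var U\big].
\]
Therefore (V) and (E) hold if $0<\varepsilon\Var W<2\Pr(Y=0)$. The third moments show that $X^{(n)}\cx Y^{(n)}$ fails for every $n$.

\emph{Structural zeros against negative binomial dispersion.} Let $X$ be $0$ with probability $p$, and otherwise have independent Poisson coordinates with means $\theta_i/(1-p)$. Let $Y$ have independent negative binomial coordinates with means $\theta_i>0$ and variances $\theta_i+t_i\theta_i^2$, $t_i>0$. The limit in (\ref{ratio}) is $0$. By Corollary \ref{counts}, the sums are eventually strictly ordered if and only if $p\sum_it_i^{-1}<1-p$ and
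\[
p+(1-p)\exp\Big(\frac{\sum_iu_i}{1-p}\Big)<\prod_i(1-t_iu_i)^{-1/t_i}
\quad\text{for } -\theta_i\le u_i<1/t_i,\ u\ne0.
\]

\section{Appendix: Proofs}

\subsection*{Preliminaries}

Until the end of the proof of Theorem \ref{main} we translate so that $\theta=0$. Let $\mu$ and $\nu$ be the laws of $X$ and $Y$. Let $\Phi$ be the set of convex functions $\R^d\to[0,\infty)$, and $\Phi_0$ the subset vanishing at $0$. By monotone convergence, inequalities over these classes need only be checked on their Lipschitz members.

All measures are finite, with finite first moment. We write $|a|$ for the mass of $a$, $a(\phi)$ and $a(\phi;B)$ for integrals, and $a|_B$ for a restriction. Products and powers of measures are convolutions, with $a^0=\delta_0$. Put
\[
a\preceq b\quad\Longleftrightarrow\quad a(\phi)\le b(\phi)\text{ for all }\phi\in\Phi .
\]
On the line this is the extended convex order of Beiglb\"ock and Juillet (2016). It is preserved by sums and convolutions. A \emph{dilation} is a Markov kernel $\kappa$ such that $\kappa_x$ has mean $x$. The image $\kappa[a]$ satisfies $a\preceq\kappa[a]$, by Jensen's inequality.

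\begin{lemma}\label{basic}
\begin{enumerate}
\item[\rm(a)] If $a\preceq b$, there is a dilation $\kappa$ with $\kappa[a]\le b$.
\item[\rm(b)] In that case every flag of $b$ is a flag of $a$, and its last member $L$ satisfies $\kappa[a|_L]\le b|_L$.
\item[\rm(c)] $(L_i,\ell_i)$ is a flag of $a$ if and only if $(nL_i,\ell_i(\cdot/n))$ is a flag of $a^n$. Then $a^n|_{nL_i}=(a|_{L_i})^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For every Lipschitz convex $\phi$ we have $\max_{0\le g\le1}b(g\phi)=b(\phi_+)\ge a(\phi)$. These functions $g$ form a weak$^*$ compact convex subset of $L^\infty(b)$. By the minimax theorem, a single $g$ satisfies $b(g\phi)\ge a(\phi)$ for all such $\phi$. By Strassen (1965), this inequality means that $gb$ is the image of $a$ under a dilation.

(b) Suppose that $\kappa[a|_{L_{i-1}}]\le b|_{L_{i-1}}$. For $a$-almost every $x\in L_{i-1}$, the law $\kappa_x$ is carried by $L_{i-1}\cap\{\ell_i\le0\}$. Hence $\ell_i(x)\le0$, and equality forces $\kappa_x(L_i)=1$. The claim follows by induction.

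(c) Use induction again, with $a'=a|_{L_{i-1}}$. The value of $\ell_i$ at an average of $n$ points is the average of its values. This is nonpositive $a'^{\otimes n}$-almost everywhere if and only if $\ell_i\le0$ $a'$-almost everywhere, and it then vanishes only when all $n$ values do.
\end{proof}

Let $\mathcal C$ be the set of $x$ such that $\delta_x\preceq K\nu$ for some $K$. This is the convex core of Csisz\'ar and Mat\'u\v s (2001). It is convex and contains the barycenter of every nonzero $a$ with $a\preceq K\nu$. In particular it contains the atoms of $\nu$, and its closure contains the support of $\nu$. Hence it contains the interior of the convex hull of the support, which is a neighborhood of $0$.

Finally, fix $h>0$ and consider the cubes $Q_v=h(v+[0,1)^d)$, $v\in\mathbb Z^d$. Choose one point from each $Q_{v+\xi}$, $\xi\in\{-1,1\}^d$. Every $x\in Q_v$ lies in the convex hull of these points, because there is one in each open orthant centered at $x$. Therefore, for any measure $b$ charging these cubes,
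\begin{equation}\label{cube}
\sup_{Q_v}\phi\le\sum_\xi\inf_{Q_{v+\xi}}\phi\le b(\phi)\sum_\xi\frac1{b(Q_{v+\xi})},\qquad\phi\in\Phi.
\end{equation}

\subsection*{Proof of Proposition \ref{nec}}

We have $\mu^n\cx\nu':=(1-c)\nu^n+c\delta_0$, with $c>0$ in (a) and $c=0$ in (b). Quadratic functions show that $(1-c)\Sigma_Y-\Sigma_X$ is positive semidefinite. This gives (V) in both cases.

Let $L\ne\R^d$ be a face of $\nu$. Its flag has $\ell_1(0)=\nu(\ell_1)<0$. So $nL$ is a face of $\nu'$ and does not contain $0$. Lemma \ref{basic} gives $\mu(e^{t\cdot x};L)^n\le(1-c)\,\nu(e^{t\cdot x};L)^n$.

Now let $L=\R^d$, $t\ne0$ and $M=\E e^{t\cdot Y}<\infty$. Then $M>1$ and $(\E e^{t\cdot X})^n\le(1-c)M^n+c$, which completes (a). If $c=0$ and equality held, strict convexity would force $t\cdot X^{(n)}=t\cdot Y^{(n)}$ in a martingale coupling. This contradicts (V). \qed

\subsection*{Proof of Proposition \ref{tail}}

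Let $q$ be the quantile function of $\phi(X)$. Then $k^{-1}\E\max_{i\le k}\phi(X_i)=\int_0^1u^{k-1}q(u)\,du$, and for $0<\eta<1$,
\[
(1-\eta)^{k-1}\int_{1-\eta}^1q\ \le\ \int_0^1u^{k-1}q(u)\,du\ \le\ \int_{1-1/k}^1q .
\]
Also, $\int_{1-\eta}^1q$ is the supremum of $a(\phi)$ over $a\le\mu$ with $|a|\le\eta$. Hence (T) is equivalent to the existence of $\eta\in(0,1)$ and $\rho<1$ such that
\begin{equation}\label{T}
a\le\mu,\ |a|\le\eta\quad\Longrightarrow\quad a\preceq\rho\nu .
\end{equation}

Let $a\le\mu$ and $|a|\le\eta$. In case (a), a dilation maps $\mu$ to $(1-c)\nu+c\delta_0$. Thus $a\preceq(1-c)\nu+\eta\delta_0\preceq(1-c+\eta)\nu$. In case (b), the vertices $w$ of $P$ belong to $\mathcal C$. Thus $a\preceq\rho\nu+\eta\sum_w\delta_w\preceq(\rho+K\eta)\nu$, with $K$ independent of $\eta$. In both cases it remains to take $\eta$ small. \qed

\subsection*{Proof of Theorem \ref{main}}

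We first prove (a), so we assume (V), (E) and (\ref{T}). Taking $a=\eta\mu$ shows that $\mu\preceq K\nu$ for some $K$.

Atypical samples will be shown to contribute an exponentially small fraction of $\E\phi(Y^{(n)})$, uniformly in $\phi$ (Lemmas \ref{spec} and \ref{far}). Typical samples will be handled with (V) (Lemma \ref{near}). They leave a margin of order at least $1/n$ (Lemma \ref{gap}), which absorbs the first contribution.

The idea of comparing random walks through a semiring of measures is due to Fritz (2020). We use the following result of Strassen (1988); see also Chapter 2 of Zuiddam (2018).

\medskip\noindent\textbf{Spectral theorem.} \emph{Let $\mathcal S\supset\N$ be a commutative semiring with a preorder $\preceq$ that is compatible with sums and products and is the usual order on $\N$. Suppose that for all $s$ and all $s'\ne0$ there is $r\in\N$ with $s\preceq rs'$. Let $\Delta$ be the set of monotone semiring homomorphisms $\mathcal S\to[0,\infty)$. If $F(s)\le F(s')$ for all $F\in\Delta$, then $s^n\preceq r_ns'^{\,n}$ for integers $r_n$ with $r_n^{1/n}\to1$.}
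\medskip

Let $\mathcal M_k$ be the set of measures $a$ with $a\preceq K\nu^k$ for some $K$. Consider the formal fractions $a/\nu^k$ with $k\ge0$ and $a\in\mathcal M_k$. Identify $a/\nu^k$ with $b/\nu^l$ if $a\nu^{l+j}=b\nu^{k+j}$ for some $j$, and put $a/\nu^k\preceq b/\nu^l$ if $a\nu^{l+j}\preceq b\nu^{k+j}$ for some $j$. The fractions form a preordered semiring $\mathcal R$. It contains $[0,\infty)$, with its usual order, as the multiples of $\delta_0/\nu^0$, and each element is bounded by a constant. The spectral theorem therefore applies to
\[
\mathcal S=\{0\}\cup\{s\in\mathcal R:\ \varepsilon\preceq s\text{ for some }\varepsilon>0\}.
\]

The set $\Delta$ is closed in a product of compact intervals, so it is compact for pointwise convergence. Each $F\in\Delta$ fixes the constants. It extends to a monotone homomorphism on $\mathcal R$ by $F(s)=F(s+1)-1$. We write $F_k(a)=F(a/\nu^k)$. These maps are additive, positively homogeneous and monotone for $\preceq$, and
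\[
F_{k+l}(ab)=F_k(a)F_l(b),\qquad F_1(\nu)=1 .
\]

We shall use the following consequence. For $a\in\mathcal M_1$,
\begin{equation}\label{decay}
\max_{F\in\Delta}F_1(a)<1\quad\Longrightarrow\quad a^n\preceq e^{-cn}\nu^n\ \text{ for some $c>0$ and all large $n$.}
\end{equation}
To see this, apply the spectral theorem to $s=a/\nu+\varepsilon$ and a constant $s'<1$. It gives $N\ge1$ and $j$ with $a^N\nu^j\preceq\frac12\nu^{N+j}$. By iteration, $a^{Nq}\nu^j\preceq2^{-q}\nu^{Nq+j}$. Write $n=Nq+j+r$ with $0\le r<N$. If $a\preceq K\nu$, then $a^n\preceq K^{j+r}2^{-q}\nu^n$, which proves (\ref{decay}).

\begin{lemma}\label{spec}
Every $F\in\Delta$ satisfies $F_1(\mu)\le1$. If equality holds, then $F_1(g\mu)=\mu(g)$ for all bounded measurable $g\ge0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the countably additive part.} Put $\omega=\mu+\nu\in\mathcal M_1$. The set function $B\mapsto F_1(\omega|_B)$ is nonnegative, bounded and finitely additive, and it vanishes on $\omega$-null sets. By Yosida and Hewitt (1952), such a function is the sum of a measure $f\omega$ and a nonnegative finitely additive part which vanishes outside each of a decreasing sequence of sets $B_j$ with $\omega(B_j)\to0$. Enlarging $B_j$, we may suppose that its complement $D_j$ is bounded. Approximating densities by simple functions, we get
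\begin{equation}\label{reg}
F_1(a)=a(f)\quad\text{if $a\le\omega$ is carried by some $D_j$.}
\end{equation}
In Steps 2--4 we assume $\omega(f)>0$ and show that $f$ is an exponential restricted to a face.

\emph{Step 2: point masses.} For $x\in\mathcal C$ put $\chi(x)=F_1(\delta_x)$. This function is convex, by monotonicity of $F_1$. For $x,y\in\mathcal C$ and $0<\lambda<1$,
\begin{equation}\label{chi}
\chi(\lambda x+(1-\lambda)y)=\chi(x)^\lambda\chi(y)^{1-\lambda}.
\end{equation}
For rational $\lambda$ this follows from $\delta_x^i\delta_y^j=\delta_{(ix+jy)/(i+j)}^{\,i+j}$. It extends to all $\lambda$ because a convex function is continuous on an open segment. Hence $\mathcal C_+=\{\chi>0\}$ is convex and contains every segment of $\mathcal C$ whose interior it meets. Moreover, $\log\chi$ is affine on $\mathcal C_+$.

Let $L'$ be the affine hull of the support of $f\omega$, and let $y_0,\dots,y_r$ be an affine basis of $L'$ taken from that support. For small $\varepsilon>0$ and large $j$, the sets
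\[
A_i=\{x\in L'\cap D_j:\ f(x)>0,\ |x-y_i|<\varepsilon\}
\]
have positive $\omega$-measure. The barycenters of the $\omega|_{A_i}$ are the vertices of a simplex $P\subset\mathcal C$ spanning $L'$. Let $P'$ be $P$ shrunk by one half about its center. If $\varepsilon$ is small enough, the convolution $b=\prod_i\omega|_{A_i}$ is carried by $(r+1)P'$. Therefore
\[
0<\prod_i\omega(f;A_i)=F_{r+1}(b)\le|b|\sum_w\chi(w)^{r+1},
\]
where $w$ runs over the vertices of $P'$. So $\mathcal C_+$ meets the relative interior of $P$, and hence contains $P$. The affine hull $L$ of $\mathcal C_+$ thus contains $L'$, and $f=0$ almost everywhere outside $L$.

\emph{Step 3: the density on $L$.} Choose $\bar\chi(x)=c_0e^{t\cdot x}$ equal to $\chi$ on $\mathcal C_+$. Let $b$ be carried by $kA$, where $A$ is a compact subset of the relative interior of $\mathcal C_+$. We claim that
\begin{equation}\label{int}
F_k(b)=\int\bar\chi(x/k)^k\,b(dx).
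\end{equation}
Split $b$ into finitely many pieces $b'$, each carried by $kP''$ for a small simplex $P''\subset\mathcal C_+$. In the order $\preceq$, the piece $b'$ lies between a point mass at its barycenter and a measure on the vertices of $kP''$, both of mass $|b'|$. Hence $F_k(b')/|b'|$ lies between the extreme values of $\bar\chi^k$ on $P''$. Refining the partition proves (\ref{int}).

Fix $x_0$ in the relative interior of $\mathcal C_+$, and let $a\le\omega$ be carried by $L\cap D_j$. For large $k$, formula (\ref{int}) applies to $b=a\delta_{x_0}^{k-1}$. It gives $F_1(a)\chi(x_0)^{k-1}=a(\bar\chi)\chi(x_0)^{k-1}$. Comparing with (\ref{reg}), we conclude that $f=\bar\chi1_L$ $\omega$-almost everywhere.

\emph{Step 4: $L$ is a face of $\nu$.} Suppose that a flag has been built up to $L_i\supsetneq L$. The point $x_0$ is not interior to $\mathcal C\cap L_i$ in $L_i$, since otherwise (\ref{chi}) would give $L_i\subset L$. So there is a nonconstant affine $\ell$ on $L_i$ with $\ell(x_0)=0$ and $\ell\le0$ on $\mathcal C\cap L_i$. It vanishes on $\mathcal C_+$, hence on $L$. Also $\nu(L_i\cap\{\ell>0\})=0$, because otherwise the barycenter of $\nu$ on this set would be a point of $\mathcal C\cap L_i$ with $\ell>0$. We may thus continue the flag with $\{\ell=0\}$, until we reach $L$.

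By Lemma \ref{basic}(b), $\nu(L)=0$ would imply $\mu(L)=0$. Hence $\nu(f)>0$, and $\nu(f)\le1$ by (\ref{reg}). Now (E) gives $\mu(f)<\nu(f)$ unless $f$ is constant. This conclusion also covers the case $f=0$.

\emph{Step 5: the singular part.} For large $j$, (\ref{T}) and Lemma \ref{basic}(a) give $\sigma_j\le\rho\nu$ with $\mu|_{B_j}\preceq\sigma_j$ and $|\sigma_j|=\mu(B_j)\to0$. For fixed $i$, splitting $\sigma_j$ over $D_i$ and $B_i$ yields
\[
F_1(\mu|_{B_j})\le\sigma_j(f)+\rho F_1(\nu|_{B_i})=\sigma_j(f)+\rho\big(1-\nu(f;D_i)\big).
\]
Here $\sigma_j(f)\to0$, because $f\in L^1(\nu)$. Letting $j\to\infty$ and then $i\to\infty$, we get $\lim_jF_1(\mu|_{B_j})\le\rho(1-\nu(f))$. Consequently
\[
F_1(\mu)\le\mu(f)+\rho(1-\nu(f))\le1.
\]
Equality requires $\mu(f)=\nu(f)=1$, hence $f=1$. In that case $F_1(\mu|_{B_j})\to0$, and (\ref{reg}) gives the last assertion.
\end{proof}

\begin{lemma}\label{far}
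Let $g$ be bounded and measurable with $\mu(g)=0$, and let $\delta>0$. There is $c>0$ such that, for all large $n$ and all $\phi\in\Phi$,
\[
\E\Big(\phi(X^{(n)});\ \sum_{i\le n}g(X_i)\ge\delta n\Big)\le e^{-cn}\,\nu^n(\phi).
\]
\end{lemma}

\begin{proof}
The left-hand side is at most $a_\lambda^n(\phi)$, where $a_\lambda=e^{\lambda(g-\delta)}\mu$ and $0<\lambda\le1$. Put $H=\sup|g|$ and $J(F)=F_1((g+H)\mu)-(H+\delta)F_1(\mu)$. Expanding the exponential,
\[
F_1(a_\lambda)\le F_1(\mu)+\lambda J(F)+C\lambda^2,\qquad F\in\Delta .
\]
The function $J$ is continuous. By Lemma \ref{spec}, it equals $-\delta$ wherever $F_1(\mu)=1$. So $F_1(\mu)$ is bounded away from $1$ on the compact set $\{J\ge-\delta/2\}$. Outside this set the right-hand side is at most $1-\lambda\delta/2+C\lambda^2$. Hence (\ref{decay}) applies to $a_\lambda$ for small $\lambda$.
\end{proof}

\begin{lemma}\label{near}
Let $\alpha$ and $\beta$ be centered laws, $\alpha$ with bounded support and $\beta$ with finite second moments. Suppose that $\Sigma_\beta-\Sigma_\alpha$ is positive definite. There are $\delta,c_2>0$ and $c_1\in(0,1)$ such that, for all large $k$ and all $\psi\in\Phi$,
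\[
\alpha^k(\psi;\,|x|\le\delta k)\le(1-c_1+e^{-c_2k})\,\beta^k(\psi)+c_1\psi(0).
\]
\end{lemma}

\begin{proof}
Taking conditional expectations on a fine finite partition decreases $\beta$ in the convex order and changes its covariance little. So we may assume that $\beta$ has bounded support. After a linear change of variables, $\Sigma_\beta$ is the identity. Choose $0<\lambda_1<\lambda_2<1$ with $\lambda_1^2$ larger than the eigenvalues of $\Sigma_\alpha$. We first show that
\begin{equation}\label{near0}
\alpha^k(\phi;\,|x|\le\delta k)\le(1-c_1)\,\beta^k(\phi),\qquad\phi\in\Phi_0 .
\end{equation}

Use the cubes $Q_v$ of side $\sqrt k$. If $\delta$ is small, $k$ is large and $|v|\le2\delta\sqrt k$, then
\[
\alpha^k(Q_v)\le\exp\Big(-\frac{|v|^2}{2\lambda_1^2}+C|v|\Big),\qquad
\beta^k(Q_v)\ge c\exp\Big(-\frac{|v|^2}{2\lambda_2^2}-C|v|\Big).
\]
The first inequality is Chernoff's bound at $t=v/(\lambda_1^2\sqrt k)$, since $\log\alpha(e^{t\cdot x})\le\lambda_1^2|t|^2/2$ near $0$. For the second, tilt $\beta$ by $e^{t\cdot x}$ so that its mean becomes $v/\sqrt k$. By Taylor's formula, $|t|\le2|v|/\sqrt k$ and $\sqrt k\,t\cdot v-k\log\beta(e^{t\cdot x})\le|v|^2/(2\lambda_2^2)$. The tilted laws have a common bounded support and covariances near the identity. By the central limit theorem for triangular arrays, their $k$-th powers give $Q_v$ a probability bounded away from $0$. Undoing the tilt gives the inequality.

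By (\ref{cube}), each cube meeting the ball $|x|\le\delta k$ therefore satisfies
\[
\alpha^k(\phi;Q_v)\le Ce^{-c|v|^2}\beta^k(\phi).
\]
Hence, for a large fixed $R$, the region $R\sqrt k<|x|\le\delta k$ contributes at most $\frac13(1-\lambda_1)\beta^k(\phi)$.

For the central region we may assume $\beta^k(\phi)>0$, by adding $\varepsilon|x|^2$ and letting $\varepsilon\to0$. Take any sequence of such $\phi_k\in\Phi_0$. By (\ref{cube}) and the central limit theorem, the convex functions $\phi_k(\sqrt k\,\cdot)/\beta^k(\phi_k)$ are locally uniformly bounded. Every subsequence thus has a further subsequence converging locally uniformly to some $\phi\in\Phi_0$. Let $N$ be a standard normal vector. Then $\E\phi(N)\le1$ and, along that subsequence,
\[
\limsup\frac{\alpha^k(\phi_k;|x|\le R\sqrt k)}{\beta^k(\phi_k)}\le\E\phi(\Sigma_\alpha^{1/2}N)\le\E\phi(\lambda_1N)\le\lambda_1 .
\]
The middle inequality is Jensen's, and the last uses $\phi(0)=0$. This proves (\ref{near0}) for large $k$, with $c_1=(1-\lambda_1)/3$.

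Finally, write $\psi(x)=\psi(0)+w\cdot x+\phi(x)$ with $\phi\in\Phi_0$. Since both laws are centered,
\[
\alpha^k(\psi;|x|\le\delta k)\le\psi(0)+|w|\,\alpha^k(|x|;|x|>\delta k)+(1-c_1)\big(\beta^k(\psi)-\psi(0)\big).
\]
The factor multiplying $|w|$ is exponentially small, by Hoeffding's inequality. Moreover $\beta^k(\psi)\ge\beta((w\cdot x)_+)\ge c|w|$. The result follows.
\end{proof}

\begin{lemma}\label{gap}
For $0<\varepsilon<1$ there is $c>0$ such that $\nu^j(\phi)\le(1-c/n)\nu^n(\phi)$ for all large $n$, all $j\le(1-\varepsilon)n$ and all $\phi\in\Phi_0$.
\end{lemma}

\begin{proof}
Let $\phi$ be Lipschitz. The convex functions $\psi_i(x)=\E\phi(x+Y^{(i)})$ increase with $i$. Put $\gamma=\psi_n(0)-\psi_j(0)$. Choose $r=A\sqrt n$, with $A$ fixed, so that $\Pr(|Y^{(l)}|\le r/2)\ge1/2$ for all $l\le n$.

For $i\le j$, let $\epsilon_i$ be the uniform distance from $\psi_i$ to the affine functions on the ball of radius $r$ about $0$. Given $|x|\le r$, subtract from $\psi_i$ a supporting affine function at $x$. Apply (\ref{cube}) to the difference, with side $\sqrt n$ and with $b$ the law of $x+Y^{(n-j)}$. Since $\varepsilon n\le n-j\le n$, the central limit theorem gives
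\[
\epsilon_i\le C\big(\psi_{i+n-j}(x)-\psi_i(x)\big),\qquad|x|\le r.
\]
The bracket is nonnegative everywhere, and its expectation at $x=Y^{(j-i)}$ is $\gamma$. Hence $\epsilon_i\le2C\gamma$.

For $i<j$, the function $g_i=\psi_{i+1}-\psi_i\ge0$ is thus within $4C\gamma$ of an affine function on the ball. For $|x|\le r/2$ we get
\[
2g_i(x)\ge g_i(0)+g_i(2x)-16C\gamma\ge g_i(0)-16C\gamma .
\]
Therefore $\gamma\ge\psi_{j+1}(0)-\psi_j(0)=\E g_i(Y^{(j-i)})\ge(g_i(0)-16C\gamma)/4$, that is, $g_i(0)\le C'\gamma$. Since $\psi_0(0)=0$, summation gives $\psi_n(0)\le(C'n+1)\gamma$.
\end{proof}

\emph{Conclusion of part (a).} Let $\tau$ be the restriction of $\mu$ to $\{|x|>R\}$, and let $p=|\tau|$. For large $R$ we have $p\le\min(\eta,1/4)$. By (\ref{T}), a dilation maps $\tau$ to some $\sigma\le\rho\nu$. The laws
\[
\alpha=\frac{\mu-\tau}{1-p},\qquad\beta=\frac{\nu-\sigma}{1-p}
\]
have a common mean $m$. As $R\to\infty$ we have $\sigma(|x|^2)\to0$, because $\sigma\le\nu$ and $|\sigma|\to0$. Hence $m\to0$ and $\Sigma_\beta-\Sigma_\alpha\to\Sigma_Y-\Sigma_X$.

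Put $\nu_1=(1-p)\delta_m+\sigma$, a centered law. Since $0$ is interior to $\mathcal C$, there is $K$ with $\phi(m)\le K|m|\nu(\phi)$ for all small $m$ and all $\phi\in\Phi_0$. We can therefore fix $R$ so that $\Sigma_\beta-\Sigma_\alpha$ is positive definite and $\nu_1(\phi)\le\rho_1\nu(\phi)$ on $\Phi_0$, for some $\rho_1<1$. Then $\nu_1\cx\rho_1\nu+(1-\rho_1)\delta_0$. The $n$-th power of this last law is a binomial mixture of the $\nu^j$. Lemma \ref{gap}, with $\varepsilon=(1-\rho_1)/2$, gives $c_3>0$ such that, for large $n$,
\begin{equation}\label{margin}
\nu_1^n(\phi)\le(1-c_3/n)\,\nu^n(\phi),\qquad\phi\in\Phi_0 .
\end{equation}

Apply Lemma \ref{near} to the centered versions $\alpha_0$ and $\beta_0$ of $\alpha$ and $\beta$. Let $A$ be the event that at most $n/2$ of $X_1,\dots,X_n$ have norm larger than $R$ and
\[
\Big|\sum_{i\le n}(X_i-m)1_{\{|X_i|\le R\}}\Big|\le\delta n/2 .
\]
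Its complement is covered by $2d+1$ events of the kind considered in Lemma \ref{far}.

Let $\phi\in\Phi_0$ be Lipschitz. For $k=n-j$ put $\psi_j(x)=\int\phi(x+km+y)\,\sigma^j(dy)$, a member of $\Phi$. We condition on which observations exceed $R$ in norm and use $\tau^j\preceq\sigma^j$. This gives
\begin{align*}
\E\big(\phi(X^{(n)});A\big)&\le\sum_{j\le n/2}\binom nj(1-p)^k\,\alpha_0^k(\psi_j;\,|x|\le\delta k)\\
&\le(1-c_1+e^{-c_2n/2})\,\nu^n(\phi)+c_1\nu_1^n(\phi).
\end{align*}
The second line uses Lemma \ref{near} and the binomial expansions of $\nu^n=((1-p)\beta+\sigma)^n$ and $\nu_1^n$. Adding the complement of $A$ and using (\ref{margin}), we obtain
\[
\mu^n(\phi)\le\Big(1-\frac{c_1c_3}n+Ce^{-cn}\Big)\nu^n(\phi),
\]
with constants independent of $\phi$. This is (\ref{strict}) for the sums when $n$ is large.

\emph{Part (b).} Necessity follows from Propositions \ref{nec}(a) and \ref{tail}(a). Conversely, suppose that (V) and (E) hold and that the $m$-fold sums satisfy (T). Then $\mu^m\preceq K\nu^m$. By Lemma \ref{basic}, each face of $\nu^m$ is $mL$ for a face $L$ of $\nu$, and the restrictions of $\mu^m$ and $\nu^m$ to it are $(\mu|_L)^m$ and $(\nu|_L)^m$. So the $m$-fold sums inherit (E). They clearly inherit (V), and part (a) applies to them. \qed

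\subsection*{Proofs of Corollaries \ref{proj} and \ref{counts}}

If two real variables with different laws are convexly ordered, a martingale coupling shows that the inequality is strict for every strictly convex function with finite expectations. In Corollary \ref{proj}, this gives (V), and (E) for $L=\R^d$. On the other faces the left-hand side of (E) is zero. Theorem \ref{main}(a) applies.

In Corollary \ref{counts}, (T) follows from Proposition \ref{tail}(b) with a large cube. By induction along a flag, a face $L$ of positive probability meets $\N^d$ in a set $\{x:x_i=0\text{ for }i\in S\}$. Every $S$ occurs, and $S$ is empty only for $L=\R^d$. On $\N^d$, the functions $e^{t\cdot x}1_L(x)$ are thus exactly the functions $z^x$ with $z\in[0,\infty)^d$. So (c) is the conjunction of (V) and (E). \qed

\subsection*{Proof of Theorem \ref{back}}

We write $D=G_Y-G_X$ as a combination of squares with positive multipliers, and then use $Z$ to make the coefficients of the multipliers nonnegative. The first step is modeled on the basic lemma of Kuhlmann \emph{et al.} (2005), and the second on P\'olya (1928).

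Let $\mathcal A$ be the algebra of series $\sum_{x\in\N^d}p_xz^x$ with $\sum|p_x|(1+|x|)^k<\infty$ for all $k$. Put $u=z-\one$. Dividing by $z_i-1$ replaces coefficients by tail sums, so every $P\in\mathcal A$ equals $P(\one)+\sum_iu_iP_i$ with $P_i\in\mathcal A$. It follows that
\[
D=\tfrac12\,u^\top(\Sigma_Y-\Sigma_X)u+\sum_{i,j,k}u_iu_ju_kR_{ijk},\qquad R_{ijk}\in\mathcal A .
\]

The matrices $vv^\top$, $v\in\mathbb Z^d$, generate a dense convex subcone of the positive semidefinite cone. This subcone thus contains every positive definite matrix. Hence $\frac12(\Sigma_Y-\Sigma_X)=\sum_{v\in V}c_vvv^\top$ with $c_v>0$, for a finite set $V$. By first subtracting small multiples of the corresponding matrices, we can arrange that $V$ contains all unit vectors $e_i$ and all differences $e_i-e_j$, $i<j$.

Let $q_v=z^{v_+}-z^{v_-}$, where $v_\pm$ are the positive and negative parts of $v$. The polynomial $q_v^2-(v\cdot u)^2$ vanishes to third order at $\one$. Each $u_iu_j$ is a linear combination of the $q_v^2$, since these include $u_i^2$ and $(u_i-u_j)^2$. Therefore $D=\sum_vq_v^2P_v$ with $P_v\in\mathcal A$ and $P_v(\one)=c_v$.

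The polynomial $Q=\sum_vq_v^2$ vanishes only at $\one$. Choose $\varepsilon>0$ with $\varepsilon Q<1$ on $[0,1]^d$, and put
\[
H=(1-\varepsilon Q)^N,\qquad\widetilde P_v=HP_v+D\,\frac{1-H}Q\in\mathcal A .
\]
We still have $D=\sum_vq_v^2\widetilde P_v$. In a neighborhood of $\one$ in the cube where $P_v>0$, we have $\widetilde P_v>0$ for every $N$. On the rest of the cube, $\widetilde P_v\to D/Q>0$ uniformly as $N\to\infty$. Fix $N$ so that all the $\widetilde P_v$ are positive on $[0,1]^d$.

Let $Z$ have independent coordinates with probabilities
\[
\zeta(k)\propto(k+M)^{-4}\prod_{i=1}^k\max(M/i,1),\qquad k\in\N,
\]
where $M\ge1$, and set $\zeta(k)=0$ for $k<0$. This law has finite variance. For $k,y\in\N$, the ratio $\zeta(k-y)/\zeta(k)$ is at most $(1+y)^4$. For fixed $y$, it equals $\min(k/M,1)^y+o(1)$ as $M\to\infty$, uniformly in $k$. Let $w_{v,x}$ be the coefficient of $z^x$ in $\widetilde P_vG_Z$. By dominated convergence,
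\[
\frac{w_{v,x}}{\Pr(Z=x)}=\widetilde P_v\big(\min(x_1/M,1),\dots,\min(x_d/M,1)\big)+o(1),
\]
uniformly in $x$. So all the $w_{v,x}$ are positive for large $M$. For Lipschitz convex $\phi$, the identity $DG_Z=\sum_vq_v^2\widetilde P_vG_Z$ now gives the absolutely convergent expansion
\[
\E\phi(Y+Z)-\E\phi(X+Z)=\sum_{v,x}w_{v,x}\big[\phi(x+2v_+)-2\phi(x+v_++v_-)+\phi(x+2v_-)\big].
\]
Each bracket is nonnegative, and (a) follows.

For sufficiency in (b), write $D=z^kD_1$ with $D_1(0)\ne0$. Then $D_1>0$ on $[0,1)$, $D_1(1)=D_1'(1)=0$ and $D_1''(1)>0$. The preceding argument applies to $D_1$, and the factor $z^k$ only shifts the coefficients.

For necessity, $X+Z$ and $Y+Z$ have different laws, because $G_Z>0$ on $(0,1)$. The strictly convex functions $x^2$ and $z^x$, $0<z<1$, then give the two strict inequalities. \qed

\begin{thebibliography}{99}\small
\bibitem{AN} Aubrun, G. and Nechita, I. (2009). Stochastic domination for iterated convolutions and catalytic majorization. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 45, 611--625.
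\bibitem{BBC} Ba\'illo, A., Berrendero, J. R. and C\'arcamo, J. (2008). Tests for zero-inflation and overdispersion. arXiv:0809.4205.
\bibitem{BJ} Beiglb\"ock, M. and Juillet, N. (2016). On a problem of optimal transport under marginal martingale constraints. \emph{Ann. Probab.} 44, 42--106.
\bibitem{CM} Csisz\'ar, I. and Mat\'u\v s, F. (2001). Convex cores of measures on $\R^d$. \emph{Studia Sci. Math. Hungar.} 38, 177--190.
\bibitem{F} Fritz, T. (2020). Characterizing the asymptotic and catalytic stochastic orders on topological abelian groups. arXiv:2004.13655.
\bibitem{G} Gu\'eant, O. (2026). Convex order beyond dimension one: projection tests, counterexamples and Gaussian mixtures. arXiv:2610.07404.
\bibitem{KMS} Kuhlmann, S., Marshall, M. and Schwartz, N. (2005). Positivity, sums of squares and the multi-dimensional moment problem II. \emph{Adv. Geom.} 5, 583--606.
\bibitem{M1} Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2021). From Blackwell dominance in large samples to R\'enyi divergences and back again. \emph{Econometrica} 89, 475--506.
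\bibitem{M2} Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2024). Monotone additive statistics. \emph{Econometrica} 92; arXiv:2102.00618.
\bibitem{P} P\'olya, G. (1928). \"Uber positive Darstellung von Polynomen. \emph{Vierteljschr. Naturforsch. Ges. Z\"urich} 73, 141--145.
\bibitem{PST} Pomatto, L., Strack, P. and Tamuz, O. (2020). Stochastic dominance under independent noise. \emph{J. Polit. Econ.} 128, 1877--1900.
\bibitem{PV} Puig, P. and Valero, J. (2006). Count data distributions: some characterizations with applications. \emph{J. Amer. Statist. Assoc.} 101, 332--340.
\bibitem{Sh} Shaked, M. (1980). On mixtures from exponential families. \emph{J. Roy. Statist. Soc. B} 42, 192--198.
\bibitem{ST} Song, A. and Talagrand, M. (2026). A very short proof of the subgaussian convex-order comparison theorem. arXiv:2610.07876.
\bibitem{S1} Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 423--439.
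\bibitem{S2} Strassen, V. (1988). The asymptotic spectrum of tensors. \emph{J. Reine Angew. Math.} 384, 102--152.
\bibitem{vH} van Handel, R. (2025). On the subgaussian comparison theorem. Preprint.
\bibitem{YH} Yosida, K. and Hewitt, E. (1952). Finitely additive measures. \emph{Trans. Amer. Math. Soc.} 72, 46--66.
\bibitem{Z} Zuiddam, J. (2018). \emph{Algebraic complexity, asymptotic spectra and entanglement polytopes}. PhD thesis, University of Amsterdam.
\end{thebibliography}

\end{document}
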